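# Smoothed Online Convex Optimization with Pairwise Costs via Multiscale Posterior Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

In smoothed online convex optimization, a learner pays a convex cost in each round and also pays for the distance she moves. For general costs in dimension $d$, the optimal competitive ratio is $\Theta(d)$ in every norm. We show that an exponentially better dependence on $d$ is possible without any steepness, curvature or smoothness condition. If each cost is a sum of nonnegative convex functions of two coordinates and movement is measured in a weighted $\ell_1$ norm, then a deterministic algorithm is $O(\log^6(dT))$-competitive over $T$ rounds. The interacting pairs may change in every round, and hard constraints are met exactly. With three coordinates per term, the ratio is already $\Omega(\sqrt{d/\log d})$ for $T=d$. We also determine the ratio for pairwise costs in every absolute norm up to polylogarithmic factors, and give a dynamic regret bound that depends neither on the gradients nor on the diameter of the action space.

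## 1 Introduction

This paper proves a polylogarithmic competitive ratio for a broad class of high-dimensional problems in smoothed online convex optimization (SOCO). In round $t$ of SOCO, a convex function $f_t$ on $\mathbb R^d$ is announced. The learner responds with a point $x_t$ and is charged the *hitting cost* $f_t(x_t)$ plus the *switching cost* $\|x_t-x_{t-1}\|$. Her total is compared with that of the best trajectory in hindsight.

The model grew out of capacity management in data centers (Lin et al., 2011). Many of its applications involve a large number of components, each with its own setting and its own price for adjustment, so that the switching cost is a weighted $\ell_1$ norm. If the components do not interact, the one-dimensional algorithm of Bansal et al. (2015) can be run on each of them. The difficulty comes from interaction, and the basic model of interaction is a cost on each edge of a network.

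**High-dimensional SOCO.** SOCO contains the convex body chasing problem of Friedman and Linial (1993), whose worst case is now understood. Bubeck et al. (2019) gave the first finite ratio in every dimension. Argue et al. (2021) and Sellke (2020) reduced it to $O(d)$, and Sellke's bound is $d+1$ for convex functions in any norm. Christianson (2026) proved a matching $\Omega(d)$ lower bound in every norm. Short horizons do not remove the polynomial dependence: in $\ell_1$, a ratio of $\Omega(\sqrt d)$ can be forced in $d$ rounds (Bubeck et al., 2020).

Chen, Goel and Wierman (2018) asked which assumptions allow one to escape such bounds. Their Online Balanced Descent has ratio $3+O(1/\alpha)$ in $\ell_2$ when every cost grows at rate $\alpha$ away from its minimizer. Later work sharpened this (Zhang et al., 2021), treated costs of bounded condition number (Argue et al., 2020), and treated quadratic growth with squared switching costs (Goel et al., 2019; He et al., 2026). Lin et al. (2022) studied edge costs on a network under strong convexity and smoothness, with predictions. All of these guarantees deteriorate when the costs have nearly flat directions.

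A second line of work uses positivity. Logarithmic ratios in $\ell_1$ are known for covering constraints (Buchbinder et al., 2014), and for mixed packing and covering constraints if a $1+\varepsilon$ violation is allowed (Bhattacharya et al., 2023). These results do not handle general convex edge costs, or exact constraints such as $x(u)-x(v)\le c$. For arbitrary convex edge costs, we know of no earlier bound better than $O(d)$.

**Contributions of this paper.** We show that pairwise structure alone suffices. Theorem 9 gives a ratio of $O(\log^6(dT))$ in every weighted $\ell_1$ norm, for all sums of nonnegative convex functions of two coordinates. The network may be dense and may be redrawn adversarially in each round. No parameter of the costs enters the bound, and no predictions are used.

Both assumptions are needed. Terms with three coordinates force a polynomial ratio (Proposition 3). For any other absolute norm, the optimal ratio equals its distortion from weighted $\ell_1$, up to polylogarithmic factors (Corollary 10). The same framework gives a dynamic regret bound (Corollary 11).

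The proof follows the posterior distribution of a hidden optimal trajectory. Its main step shows that all two-coordinate statistics of this posterior are controlled by $d$ "clocks", one per coordinate, whose total advance is polylogarithmic. A cascade of projections then turns clock advance into movement.

The result is information-theoretic. The algorithm is explicit when the input distribution is known, but the worst-case algorithm comes from a minimax argument and we do not bound its running time. We also do not know whether the dependence on $T$ can be removed.

## 2 Online Optimization with Pairwise Costs

An instance consists of a norm on $\mathbb R^d$ and closed convex functions $f_1,\dots,f_T:\mathbb R^d\to[0,\infty]$. Infinite values encode constraints. The learner starts at $x_0=0$, sees $f_t$ before choosing $x_t$, and pays
$$\mathrm{cost}(ALG)=\sum_{t=1}^T \big(f_t(x_t)+\|x_t-x_{t-1}\|\big).$$
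We write $x(u)$ for the $u$-th coordinate of $x$ and $e_u$ for the $u$-th basis vector. A vector is *2-sparse* if it has at most two nonzero coordinates. Throughout,
$$J=\lceil\log_2(4dT)\rceil,$$
and the constants in $O(\cdot)$ are absolute.

**Definition 1.** A cost is **pairwise** if it is a finite sum of closed convex functions $\mathbb R^d\to[0,\infty]$, each depending on at most two coordinates.

This class is preserved by translating and rescaling coordinates. Results for $\ell_1$ therefore carry over to every weighted $\ell_1$ norm and every starting point. The norm is $\ell_1$ unless we say otherwise.

**Performance Metrics.** Let $OPT$ be a cheapest trajectory, and let $OPT(L)$ be a cheapest trajectory among those with total switching cost at most $L$. We consider only instances on which the benchmark is finite. The minima are then attained, by lower semicontinuity and compactness.

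**Definition 2.** An algorithm is **$C$-competitive** if $\mathrm{cost}(ALG)\le C\cdot\mathrm{cost}(OPT)$ on every instance. Its **$L$-constrained dynamic regret** is $\mathrm{cost}(ALG)-\mathrm{cost}(OPT(L))$.

A norm is *absolute* if changing the signs of coordinates does not affect it. For such a norm, let
$$\Lambda=\max_{x\ne0}\frac{\sum_u|x(u)|\,\|e_u\|}{\|x\|}.$$
Thus $\Lambda=1$ for weighted $\ell_1$, and $\Lambda=d^{1-1/p}$ for $\ell_p$. The following limits are proved in Appendix A.

**Proposition 3.** *Let $T\ge d\ge2$. The competitive ratio of every online algorithm is*

- *(a) at least $\Lambda$ for pairwise costs in an absolute norm;*
- *(b) $\Omega(\sqrt{\log d})$ for pairwise costs in $\ell_1$;*
- *(c) $\Omega(\sqrt{d/\log d})$ in $\ell_1$ if terms may depend on three coordinates.*

## 3 Multiscale Posterior Projection

Following the minimax approach of Yao (1977), we first treat inputs drawn from a known distribution. Fix a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_0$ is trivial and $\mathcal F_t$ is the information available in round $t$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A *hidden path* is a random sequence $Y_0,\dots,Y_T\in\mathbb R^d$, not necessarily adapted, that always satisfies
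$$Y_0=0,\qquad \sum_t\|Y_t-Y_{t-1}\|_1\le1 .$$
It will be the offline optimum, rescaled.

### 3.1 The Geometry of the Posterior

By Jensen's inequality, the posterior mean $m_t=\mathbb E_tY_t$ has small hitting cost. However, it moves too much. Even for $d=1$, gradually revealing one hidden bit can make it travel a distance of order $\sqrt T$. We therefore surround it with a region in which every point is nearly as good. Define the seminorm
$$N_t(w)=\min_{c\in\mathbb R}\mathbb E_t|\langle w,Y_t\rangle-c|$$
and the sets
$$\mathcal K_t(\kappa)=\{x:\ \langle w,x-m_t\rangle\le\kappa N_t(w)\ \text{ for all 2-sparse }w\}.$$
These are pairwise relatives of the zonoid regions of Koshevoy and Mosler (1997).

**Lemma 4.** *Let $0<\varepsilon\le1$, and let $f$ be a pairwise cost determined by $\mathcal F_t$. Every $x\in\mathcal K_t(\varepsilon)$ satisfies $f(x)\le(1+\varepsilon)\mathbb E_tf(Y_t)$.*

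It remains to stay inside $\mathcal K_t(\varepsilon)$ cheaply. The constraints of this set involve about $d^2$ pairs, all of which may fluctuate in every round. Our main lemma says that, after allowing a small relative error, these fluctuations can be charged to individual coordinates.

**Lemma 5.** *For every $0<\delta\le1$ there are $\mathcal F_t$-measurable numbers $r_t(u)\ge0$ with $\mathbb E\sum_{t,u}r_t(u)=O(J^4/\delta)$ such that, for all $\tau\le t$ and all 2-sparse $w$,*
$$|\langle w,m_t-m_\tau\rangle|+|N_t(w)-N_\tau(w)|\le\delta N_\tau(w)+\sum_u|w(u)|\sum_{i=\tau+1}^t r_i(u).\tag{1}$$

We call $r_t(u)$ the advance of the *clock* of $u$. While the clocks of two coordinates advance little, an old copy of their constraints remains usable.

We also need to repair approximate solutions. The next lemma is a homogeneous form of McShane's (1934) extension theorem.

**Lemma 6.** *Let $\kappa,a\ge0$ and $\sigma\in\mathbb R^d_{\ge0}$. Suppose that $y$ satisfies*
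$$\langle w,y-m_t\rangle\le\kappa N_t(w)+a\sum_u|w(u)|\sigma(u)\quad\text{for all 2-sparse }w.\tag{2}$$
*Then some $z\in\mathcal K_t(\kappa)$ has $|z(u)-y(u)|\le a\sigma(u)$ for all $u$.*

### 3.2 The Algorithm

The algorithm keeps a scale $\sigma_t(u)\approx N_t(e_u)$ for each coordinate, and points $x_t^0,\dots,x_t^J$. The point $x^0_t$ is a rarely updated copy of $m_t$. Each later point is a projection of the one before it, and satisfies (2) with half the error $a$ and a slightly larger $\kappa$. Given $\varepsilon\in(0,1]$, set
$$\theta=\frac\varepsilon J,\qquad\delta=\frac\theta{1000},\qquad\kappa_j=j\theta,\qquad a_j=2^{1-j}\delta,\qquad\eta_j=2\delta+\frac{a_j}\theta .$$

Level $j\ge1$ projects onto a polyhedron $P_t^j$. A constraint of this polyhedron is rewritten only when one of its two coordinates is *refreshed* at that level. Precisely, $P^j_t$ requires $x(u)=x_t^{j-1}(u)$ whenever $\sigma_t(u)=0$. For distinct $u,v$ with positive scales, and each choice of $p=\pm e_u/\sigma_t(u)$ and $p'=\pm e_v/\sigma_t(v)$, it also requires
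$$\langle p+p',x-x_\tau^{j-1}\rangle\le\frac{3a_j}2+\min_{w\in W_j(p,p')}\Big[(\kappa_j-2\delta)N_\tau(w)-\langle w,x_\tau^{j-1}-m_\tau\rangle\Big].\tag{3}$$
Here $\tau\le t$ is the latest round in which $u$ or $v$ was refreshed at level $j$, and
$$W_j(p,p')=\{\alpha p+\beta p':\ |\alpha-1|\le\eta_j,\ |\beta-1|\le\eta_j\}.$$

> **Algorithm 1: Multiscale Posterior Projection**
>
> Set $\sigma_0=0$ and all $x_0^j=0$. Round $0$ counts as a rescaling and a refresh of every coordinate. For $t=1,\dots,T$:
>
> 1. Compute $m_t$, $N_t$, and the clocks $r_t$ of Lemma 5.
> 2. For each $u$, let $\tau$ be the round of its last rescaling. If $\sum_{i=\tau+1}^tr_i(u)\ge\delta\sigma_{t-1}(u)$, *rescale* $u$ by setting $\sigma_t(u)=N_t(e_u)$ and $x^0_t(u)=m_t(u)$. Otherwise keep both values.
> 3. For $j=1,\dots,J$:
>    - Refresh each $u$ that was just rescaled. Also refresh each $u$ for which the sum of $r_i(u)+\eta_j|x^{j-1}_i(u)-x^{j-1}_{i-1}(u)|$, over the rounds $i\le t$ after its last refresh at level $j$, exceeds $a_j\sigma_t(u)/100$.
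>    - Let $x_t^j$ minimize $\sum_{u:\sigma_t(u)>0}\big(x(u)-x_t^{j-1}(u)\big)^2/(2\sigma_t(u))$ over $P_t^j$.
> 4. Apply Lemma 6 to $x_t^J$ with parameters $\varepsilon,a_J,\sigma_t$, and play the resulting point $x_t$.

**Lemma 7.** *Algorithm 1 is well defined, $x_t\in\mathcal K_t(\varepsilon)$ for all $t$, and*
$$\sum_t\|x_t-x_{t-1}\|_1\le O(J)\sum_{t,u}r_t(u)+2.$$

By Lemmas 5 and 7, the expected movement is $O(J^6/\varepsilon)$. Combining this with Lemma 4 and removing the distribution gives the following guarantee. The proofs are in Appendices B–E.

**Theorem 8.** *For all $d,T$, all $L>0$ and all $\varepsilon\in(0,1]$, there is a deterministic online algorithm that satisfies*
$$\mathrm{cost}(ALG)\le(1+\varepsilon)\,\mathrm{cost}(OPT(L))+O(J^6L/\varepsilon)$$
*on every sequence of $T$ pairwise costs.*

### 3.3 Examples

**Changing networks.** Any cost of the form $\sum_u\varphi_{t,u}(x(u))+\sum_{uv\in E_t}\varphi_{t,uv}(x(u),x(v))$ with nonnegative closed convex terms is pairwise. This includes total variation penalties, Laplacian penalties and order constraints on arbitrary graphs $E_t$.

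**Two variables per inequality.** The indicator of a polyhedron defined by inequalities $\alpha x(u)+\beta x(v)\le c$ is pairwise. The coefficients may have any signs and magnitudes, and the learner must lie exactly in the polyhedron.

**Cuts.** On $[0,1]^d$, take nonnegative combinations of $\max\{x(u)-x(v),0\}$, $x(u)$ and $1-x(u)$. Rounding every $x_t$ at one uniformly random threshold preserves hitting and switching costs in expectation. Our bounds therefore also hold for randomized algorithms that maintain a cut in a changing directed graph and pay for each vertex that changes sides.

## 4 A Polylogarithmic Competitive Ratio

Our main result follows by taking $\varepsilon=1$ in Theorem 8 and guessing $L$ and $T$ (Appendix F).

**Theorem 9.** *For every weighted $\ell_1$ norm on $\mathbb R^d$, there is a deterministic online algorithm that is $O(\log^6(2dT))$-competitive on sequences of $T$ pairwise costs. It does not need to know $T$.*

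When $T\ge d$ is polynomial in $d$, Theorem 9 and Proposition 3 locate the point at which high dimension becomes expensive. The optimal ratio is $(\log d)^{\Theta(1)}$ with two coordinates per term and $d^{\Theta(1)}$ with three.

**Corollary 10.** *For every absolute norm and $T\ge d\ge 2$, the optimal competitive ratio for pairwise costs lies between $\Lambda$ and $O(\Lambda\log^6(dT))$.*

For the upper bound, apply Theorem 9 to the norm $\sum_u|x(u)|\|e_u\|$, which lies between $\|x\|$ and $\Lambda\|x\|$. The lower bound is Proposition 3(a).

Two points in the analysis explain why no power of $d$ is lost.

The first concerns the clocks. We encode each coordinate by threshold bits and use two potentials. The von Neumann entropy of the posterior second-moment matrix controls the probability that two bits differ. Matrix entropy was used for pairwise prediction by Hazan et al. (2012). It does not control *which* of the two bits is larger, and this matters for one-sided constraints. For that we use the value of an entropy-regularized assignment problem between the bits.

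The second concerns the cascade. Losing a constant factor at each of the $J$ levels would give a polynomial ratio. However, our projections are nonexpansive in $\ell_1$ as long as their constraints stay fixed, for the reason identified by Crandall and Tartar (1980). The additive margin in (3) also ensures that no coordinate is pushed in both directions. Rewriting the constraints at $u$ therefore costs only $O(a_j\sigma_t(u))$, however many other coordinates are affected.

## 5 A Dynamic Regret Bound

A small $\varepsilon$ gives an additive guarantee. Take $\varepsilon=\min\{1,J^3\sqrt{L/H}\}$ in Theorem 8.

**Corollary 11.** *Given $T$ and $L,H>0$, there is a deterministic online algorithm whose $L$-constrained dynamic regret is*
$$O\big(J^3\sqrt{LH}+J^6L\big)$$
*on every sequence of $T$ pairwise costs with $\mathrm{cost}(OPT(L))\le H$.*

Chen et al. (2018) obtain the bound $\sqrt{2GLT/m}$ from an $m$-strongly convex mirror map whose gradient vanishes at the origin and is bounded by $G$. On $[0,1]^d$ with the $\ell_1$ norm, strong convexity forces $G/m\ge d$, so their bound is at least $\sqrt{2dLT}$. Their result needs neither pairwise structure nor a bound on the comparator's cost. When the costs are pairwise and the comparator pays $O(1)$ per round, Corollary 11 replaces the factor $\sqrt d$ by a polylogarithm.

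## Appendix A. Lower bounds on the competitive ratio

We prove Proposition 3. Replacing random actions by their means does not increase the expected cost, so it suffices to treat deterministic algorithms. All costs below are indicators of sets. Part (a) is the example of Friedman and Linial (1993). Part (c) is a sparse form of the Hadamard example of Bubeck et al. (2020).

**(a)** Let $z$ attain $\Lambda$. In round $u$, require $x(u)=\pm|z(u)|$, with sign opposite to that of the learner's current coordinate. An absolute norm satisfies $\|y\|\ge|y(u)|\|e_u\|$, so the learner pays at least $\sum_u|z(u)|\|e_u\|$. A single point of norm $\|z\|$ meets all requests.

**(b)** Use the first $n=2^k$ coordinates, where $k=\lfloor\log_2d\rfloor$. For a dyadic block $Q$ of coordinates, let $h_Q$ be $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put $y^0=0$. In round $i\le k$, choose signs $s_Q$ for the blocks of size $2^i$ and set $y^i=y^{i-1}+\sum_Qs_Qh_Q$. Require $x-y^i$ to be constant on each of these blocks. This is a pairwise constraint.

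Before the round, $x-y^{i-1}$ is constant on each half of $Q$. Let $D$ be its left value minus its right value. After the round this difference must be $2s_Q$. Choosing $s_QD\le0$ forces movement at least $|Q|$ within $Q$, so the learner pays at least $nk$ in total. The point $y^k$ meets all requests, and orthogonality gives $\|y^k\|_1\le\sqrt n\|y^k\|_2=n\sqrt k$.

**(c)** Let $n=2^k$ be largest with $n(k+1)\le d$. Arrange coordinates in layers $x^0,\dots,x^k$, each indexed by $\{0,1\}^k$. For strings $b,b'$ that differ only in bit $i$, with $b_i=0$, require in every round that
$$x^i(b)=\tfrac12\big(x^{i-1}(b)+x^{i-1}(b')\big),\qquad x^i(b')=\tfrac12\big(x^{i-1}(b)-x^{i-1}(b')\big).$$
Each layer is $2^{-1/2}$ times an orthogonal image of the previous one. Each entry of $x^k$ is a combination of the entries of $x^0$ with coefficients $\pm1/n$.

In each of $n$ rounds, also require a new entry of $x^k$ to equal $\pm1$, with sign opposite to its current value. The learner pays at least $n$ per round. The point meeting all requests has $\|x^i\|_2=2^{-i/2}n$, so its $\ell_1$ norm is at most $4n^{3/2}$. The ratio is at least $\sqrt n/4$. ∎

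## Appendix B. Proofs of Lemmas 4 and 6

**Proof of Lemma 4.** Let $\varphi$ be a term of $f$, and let $\Pi$ be the projection onto its coordinates. Condition on $\mathcal F_t$. By linear programming duality,
$$N_t(w)=\max\{\mathbb E_t[\xi\langle w,Y_t\rangle]:\ |\xi|\le1,\ \mathbb E_t\xi=0\}.$$
As $\xi$ ranges over these variables, the points $\mathbb E_t[(1+\varepsilon\xi)\Pi Y_t]$ form a compact convex set with support function $\langle w,m_t\rangle+\varepsilon N_t(w)$. This set therefore contains $\Pi x$. Since $1+\varepsilon\xi$ is a probability density and $\varphi\ge0$, Jensen's inequality gives
$$\varphi(x)\le\mathbb E_t[(1+\varepsilon\xi)\varphi(Y_t)]\le(1+\varepsilon)\mathbb E_t\varphi(Y_t).$$
Sum over the terms. ∎

**Proof of Lemma 6.** Write $|w|=\sum_u|w(u)|\sigma(u)$, and let $F(w)=\langle w,m_t\rangle+\kappa N_t(w)$, a sublinear function. With $p,p'$ ranging over the union of the coordinate axes, define
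$$G(p)=\inf_{p'}\big[\langle p',y\rangle+a|p'|+F(p-p')\big].$$
Taking $p'=p$ gives $G(p)\le\langle p,y\rangle+a|p|$. Applying (2) to $p-p'$ gives $G(p)\ge\langle p,y\rangle-a|p|$. The function $G$ is positively homogeneous, and sublinearity gives $G(p)-G(p')\le F(p-p')$.

Set $z(u)=\frac12(G(e_u)-G(-e_u))$. Then $|z(u)-y(u)|\le a\sigma(u)$, and $\langle p,z\rangle=\frac12(G(p)-G(-p))$ on the axes. Every 2-sparse vector has the form $p-p'$, and
$$\langle p-p',z\rangle=\tfrac12[G(p)-G(p')]+\tfrac12[G(-p')-G(-p)]\le F(p-p').\qquad∎$$

## Appendix C. Proof of Lemma 5

### C.1 Threshold bits

Let $M=dT$. Obtain $\bar Y_t$ by rounding each coordinate of $Y_t$ toward zero to a multiple of $1/M$. The rounded path lies in $[-1,1]^d$ and has length at most $3$.

The *bits of $u$* are the processes $A_t=\mathbf 1[\bar Y_t(u)>k/M]$, for integers $-2M\le k<2M$, together with their complements. We count them with multiplicity. The bits of each $u$ include at least $M$ copies of each of the two constant processes. There are $n=8dM$ bits in all. Their initial values are deterministic, and together they flip at most $6M$ times.

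For a fixed round $t$, put
$$D(A,B)=\mathbb E_{t-1}|A_{t-1}-B_{t-1}|,\qquad\mu(A,B)=\mathbb E_{t-1}[A_{t-1}-B_{t-1}].$$
Define $D'$ and $\mu'$ by the same formulas with $\mathbb E_t$ in place of $\mathbb E_{t-1}$. We will construct $\mathcal F_t$-measurable $q_t(A)\ge0$ with $\mathbb E\sum_{t,A}q_t(A)=O(J^3M)$ such that, for all bits $A,B$ and all $\gamma\in(0,1]$,
$$|D'-D|+|\mu'-\mu|\le\gamma\Big(D+\frac1n\Big)+\frac{q_t(A)+q_t(B)}\gamma .\tag{4}$$

### C.2 Changes in $D$

We decompose time dyadically, as in Dwork et al. (2010). Form a random vector $W$ with one entry $W_*=\sqrt n$, and an entry $W_{A,I}=A_{i'}-A_i$ for each bit $A$ and each dyadic interval $I=(i,i']\subseteq(0,T]$. There are at most $2nT$ entries of the second kind, and their squares always sum to $O(JM)$. Let $\Sigma_t=\mathbb E_t[WW^\top]$ and $\Delta_t=\Sigma_t^{1/2}-\Sigma_{t-1}^{1/2}$.

Splitting $(0,t-1]$ into at most $J$ dyadic intervals gives $A_{t-1}=\langle b_A,W\rangle$, where $b_A=A_0e_*/\sqrt n+\sum_Ie_{A,I}$. Hence $\sqrt D=\|\Sigma_{t-1}^{1/2}(b_A-b_B)\|_2$, and likewise for $\sqrt{D'}$ with $\Sigma_t$. Put $q^*_t(A)=2\|\Delta_tb_A\|_2^2$. Then $(\sqrt{D'}-\sqrt D)^2\le q^*_t(A)+q^*_t(B)$, and so
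$$|D'-D|\le\frac\gamma2D+\frac3\gamma\big(q^*_t(A)+q^*_t(B)\big).\tag{5}$$
By Cauchy–Schwarz, $\sum_Aq_t^*(A)\le2(J+1)\|\Delta_t\|_F^2$.

Let $S(\Sigma)=\operatorname{tr}\Sigma\ln\Sigma$, a convex function on positive semidefinite matrices. For $x,y>0$, the inequality $\ln s\le s-1$ at $s=\sqrt{y/x}$ gives
$$(\sqrt x-\sqrt y)^2\le x\ln x-x\ln y-x+y .$$
Apply this to each pair of eigenvalues of positive definite matrices $\Sigma'$ and $\Sigma$. Weight by the squared inner product of the eigenvectors and sum, as in the proof of Klein's inequality. The result is
$$\|\Sigma'^{1/2}-\Sigma^{1/2}\|_F^2\le S(\Sigma')-S(\Sigma)-\operatorname{tr}\big[(\Sigma'-\Sigma)(\ln\Sigma+\mathrm{Id})\big].$$
Since $\Sigma_t$ is a martingale, $\mathbb E\|\Delta_t\|_F^2\le\mathbb ES(\Sigma_t)-\mathbb ES(\Sigma_{t-1})$. For singular matrices, add a multiple of the identity and let it tend to zero. By Jensen's inequality,
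$$\mathbb E\sum_t\|\Delta_t\|_F^2\le\mathbb ES(WW^\top)-S(\Sigma_0).$$
Here $S(WW^\top)=\|W\|_2^2\ln\|W\|_2^2\le n\ln n+O(J^2M)$.

The diagonal of $\Sigma_0$ is majorized by its spectrum. Thus $S(\Sigma_0)\ge n\ln n+\sum s\ln s$, where $s$ ranges over the numbers $\mathbb EW_{A,I}^2$. Using $s\ln(1/s)\le s\ln(2nT)+1/(2nT)$, we get $S(\Sigma_0)\ge n\ln n-O(J^2M)$. It follows that $\mathbb E\sum_{t,A}q_t^*(A)=O(J^3M)$.

### C.3 Changes in $\mu$

Fix a power of two $a\in[1/n,2]$, and let $b=2a(1+\ln 2n)$. Let $h(x)=x^2/(2b)$ for $|x|\le b$, and $h(x)=|x|-b/2$ otherwise. This function is even, convex and 1-Lipschitz. Define
$$g(A,B)=h(\mu(A,B))-2D(A,B).$$
Since $|\mu|\le D$, the symmetric matrix $g$ satisfies
$$g(A,A)=0,\qquad g(A,B)\le-D(A,B),\qquad|g(A,C)-g(B,C)|\le3D(A,B).$$
The potential is
$$\Phi=\max_\pi\sum_{A,B}\pi(A,B)\big[g(A,B)-a\ln\pi(A,B)\big],$$
where $\pi$ ranges over doubly stochastic matrices.

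The maximizer is unique, and hence symmetric. It is positive because the entropy has infinite slope at zero. The Lagrange conditions give the scaling form of Sinkhorn (1964), $\pi(A,B)=c_Ac_Be^{g(A,B)/a}$. We have $c_A^2=\pi(A,A)\le1$ and $1/c_A=\sum_Cc_Ce^{g(A,C)/a}$. Therefore
$$\pi(A,C)\le e^{-D(A,C)/a},\qquad\text{and}\qquad\pi(B,C)\ge e^{-6}\pi(A,C)\ \text{ if }D(A,B)\le a.\tag{6}$$

For each pair of bits, let $R=h(\mu')-h(\mu)-h'(\mu)(\mu'-\mu)\ge0$. Set $q_t^a(A)=\sum_C\pi(A,C)R(A,C)$.

*Total size.* Write $\Phi(t,\tau)$ for the potential computed from $\mathbb E_t$ and the bits at time $\tau$. The matrix $\pi$ is optimal for $\Phi(t-1,t-1)$ and feasible for $\Phi(t,t-1)$. Both $\mu'-\mu$ and $D'-D$ have conditional mean zero given $\mathcal F_{t-1}$. Hence
$$\mathbb E\sum_Aq_t^a(A)\le\mathbb E[\Phi(t,t-1)-\Phi(t-1,t-1)].$$
Double stochasticity gives $|\Phi(t,\tau)-\Phi(t,\tau')|\le6\sum_A\mathbb E_t|A_\tau-A_{\tau'}|$. Also $\Phi(0,0)=\Phi(T,0)$, because the initial bits are deterministic. Telescoping yields
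$$\mathbb E\sum_{t,A}q_t^a(A)\le36M+\mathbb E[\Phi(T,T)-\Phi(T,0)]\le72M .$$

*Control of one pair.* Given $A,B$, let $a$ be the least power of two that is at least $D(A,B)+1/n$. Let $\xi=\mu'(A,B)-\mu(A,B)$.

By (6), the bits $C$ with $D(A,C)\le a\ln2n$ carry at least half of the mass of $\pi(A,\cdot)$. For each of them, $|\mu(A,C)|$ and $|\mu(B,C)|$ are at most $b/2$. Since $\mu(A,B)=\mu(A,C)-\mu(B,C)$, one of these two means changes by at least $|\xi|/2$. When $|\mu|\le b/2$, a change of size $x$ gives $R\ge\frac14\min\{x^2/b,x\}$. Using (6) again,
$$\min\{\xi^2/b,|\xi|\}\le O(1)\big(q_t^a(A)+q_t^a(B)\big).$$
Since $b=O(Ja)$ and $a\le2(D+1/n)$, the AM–GM inequality gives
$$|\xi|\le\frac\gamma2\Big(D+\frac1n\Big)+\frac{O(J)}\gamma\big(q_t^a(A)+q_t^a(B)\big).\tag{7}$$
There are $O(J)$ values of $a$. By (5) and (7), the choice $q_t=3q_t^*+O(J)\sum_aq_t^a$ satisfies (4) and has the claimed expected total.

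### C.4 From bits to coordinates

Let $q_t(u)$ be the sum of $q_t(A)$ over the bits of $u$, divided by $M$. Then $\mathbb E\sum_{t,u}q_t(u)=O(J^3)$.

Fix $w=\alpha e_u+\beta e_v$ with $|\alpha|+|\beta|\le1$, and fix $|c|\le1$. Put
$$Z_t=\langle w,\bar Y_t\rangle-c,\qquad z_t=\mathbb E_t|Z_t|,\qquad Q_t=3\big(|\alpha|q_t(u)+|\beta|q_t(v)\big).$$
With $A^s_t=\mathbf 1[\alpha\bar Y_t(u)>s]$ and $B^s_t=\mathbf 1[c-\beta\bar Y_t(v)>s]$, we have
$$Z_t=\int(A_t^s-B_t^s)\,ds,\qquad|Z_t|=\int|A_t^s-B_t^s|\,ds .$$
For $s$ outside an interval of length $2|\alpha|$, the process $A^s$ is constant. For almost every $s$ inside it, $A^s$ is a bit of $u$, and each bit is used on a set of measure at most $|\alpha|/M$. The same holds for $B^s$, with $\beta$ and $v$.

Values of $s$ outside both intervals contribute no fluctuation. If $s$ lies only in the interval of $u$, represent the constant $B^s$ by a constant bit of $u$ whose $q_t$-value is at most $q_t(u)$. One exists because there are $M$ copies. Treat the other interval in the same way.

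Now integrate (4). For either of the martingale differences
$$\xi_t=(\mathbb E_t-\mathbb E_{t-1})Z_{t-1}\qquad\text{or}\qquad\xi_t=(\mathbb E_t-\mathbb E_{t-1})|Z_{t-1}|,$$
we obtain $|\xi_t|\le\gamma(z_{t-1}+1/M)+Q_t/\gamma$ for all $\gamma\in(0,1]$. Let $\psi(x)=\min\{x^2,|x|\}$. Choosing $\gamma=\min\{1,|\xi_t|/(2V)\}$ when $\xi_t\ne0$ shows that
$$\psi(\xi_t/V)\le4Q_t/V\qquad\text{whenever }z_{t-1}+1/M\le V.\tag{8}$$

### C.5 From one round to many

We use a self-normalized martingale bound in the style of Bercu and Touati (2008). For all real $x$,
$$e^{x-\psi(x)}\le1+x+\psi(x),$$
as one checks separately for $x<-1$, $|x|\le1$ and $x>1$. So for any martingale differences $\zeta_i$, the process $\exp\sum_i\big(\zeta_i-\psi(\zeta_i)-\mathbb E_{i-1}\psi(\zeta_i)\big)$ is a supermartingale.

Let $C_1$ be a large constant and let $\lambda=8C_1J/\delta$. Put $\tilde\xi_i=\xi_i\mathbf 1[z_{i-1}+1/M\le V]$ and take $\zeta_i=\pm\lambda\tilde\xi_i/V$. Use Markov's inequality, (8), and $\psi(\lambda x)\le\lambda^2\psi(x)$. For fixed $\tau<t$, with probability at least $1-2e^{-C_1J}$,
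$$\Big|\sum_{i=\tau+1}^t\tilde\xi_i\Big|\le\frac{\delta V}8+4\lambda\sum_{i=\tau+1}^t(Q_i+\mathbb E_{i-1}Q_i).\tag{9}$$
Take a union bound over all $\tau<t$, both kinds of $\xi$, all powers of two $V\in[1/M,16]$, and all $w,c$ as above with entries in $\frac1M\mathbb Z$. There are $e^{O(J)}$ choices. For large $C_1$, all these inequalities hold on an event $\mathcal E$ of probability at least $1-1/(dT)$.

Work on $\mathcal E$, with $w$ and $c$ on the grid. Define
$$\rho_i(u)=12\lambda\big(q_i(u)+\mathbb E_{i-1}q_i(u)\big)+\mathbb E_i|\bar Y_i(u)-\bar Y_{i-1}(u)|,\qquad\rho=\sum_u|w(u)|\sum_{i=\tau+1}^t\rho_i(u).$$
The last term in $\rho_i(u)$ accounts for the change from $Z_{i-1}$ to $Z_i$.

If $\rho\le2$, let $V$ be the least power of two that is at least $2(z_\tau+\rho+1/M)$. Then $V\le16$. By induction on $i\in[\tau,t]$, inequality (9) gives $z_i+1/M\le V/2+\delta V/8\le V$. Thus $\tilde\xi_i=\xi_i$ throughout, and
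$$\max\big\{|\mathbb E_tZ_t-\mathbb E_\tau Z_\tau|,\ |z_t-z_\tau|\big\}\le\frac\delta2z_\tau+2\rho+O(1/M).\tag{10}$$
If $\rho>2$, then (10) is trivial, since $|Z_t|\le2$.

Now take any 2-sparse $w$ with $\|w\|_1=1$ and any $|c|\le1$. Rounding $w$, $c$ and $Y$ toward zero changes $\langle w,Y_t\rangle-c$ by at most $4/M$ and does not increase $\rho$. Hence (10) also holds for these $w,c$, with $Y$ in place of $\bar Y$.

The minimum defining $N_t(w)$ is attained in $[-1,1]$. Using the minimizers at times $\tau$ and $t$ in (10), each of the two terms on the left of (1) is at most $\frac\delta2N_\tau(w)+2\rho+O(1/M)$. By homogeneity, (1) holds on $\mathcal E$ with $r_i(u)=4\rho_i(u)+C_2/M$, for a constant $C_2$. These clocks have expected total $O(J^4/\delta)$.

Finally, whenever (1) would fail in round $t$ for some $\tau$ and $w$, add $3$ to every $r_t(u)$. This restores (1), whose left side is at most $3\|w\|_1$. The correction is $\mathcal F_t$-measurable and never occurs on $\mathcal E$, so it adds at most $3$ to the expected total. ∎

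## Appendix D. Proof of Lemma 7

The argument is deterministic. Write $|w|_t=\sum_u|w(u)|\sigma_t(u)$. Call a point *$(\kappa,a)$-accurate* in round $t$ if it satisfies (2) with $\sigma=\sigma_t$. Let
$$R=\sum_{t,u}r_t(u),\qquad V_j=\sum_t\|x_t^j-x_{t-1}^j\|_1 .$$
We show by induction on $j$ that $x_t^j$ exists and is $(\kappa_j,a_j)$-accurate for all $t$, and we bound $V_j$.

**Step 1: level zero.** By (1) and the rescaling rule,
$$|x_t^0(u)-m_t(u)|+|N_t(e_u)-\sigma_t(u)|\le2\delta\sigma_t(u).\tag{11}$$
So $x_t^0$ is $(0,a_0)$-accurate.

Suppose $u$ is rescaled in round $t$, after its clock has advanced by $\rho\ge\delta\sigma_{t-1}(u)$. By (1), both $x^0(u)$ and $\sigma(u)$ change by at most $2\rho$. Therefore
$$V_0\le2R,\qquad\sum_{(t,u)\text{ rescaled}}\big(\sigma_{t-1}(u)+\sigma_t(u)\big)\le3R/\delta .\tag{12}$$
A coordinate with $\sigma_t(u)=0$ has $N_t(e_u)=0$ and equals $m_t(u)$ at every level. It can be ignored when checking accuracy.

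**Step 2: stored constraints are nearly current.** Fix $j\ge1$. Drop the index $j$ from $a,\kappa,\eta,W$, and write $y_t=x_t^{j-1}$. Note that $a\le\delta$ and $\eta\le0.003$. Define the excess
$$X(w,x)=\langle w,x-m_t\rangle-\kappa N_t(w).$$
It is positively homogeneous and superadditive in $w$. Constraint (3) says that $G(w,x)\le3a/2$ for all $w\in W(p,p')$, where
$$G(w,x)=\langle p+p'-w,x-y_\tau\rangle+\langle w,x-m_\tau\rangle-(\kappa-2\delta)N_\tau(w).$$

Suppose $|x(u)-y_t(u)|\le4a\sigma_t(u)$ for all $u$. Neither coordinate of the constraint was refreshed in $(\tau,t]$. By the refresh rule, the first term of $G$ has absolute value at most $8\eta a+0.02a\le0.05a$. The same rule bounds the clock term $\rho$ in (1) by $0.021a$. Also, (1) gives $N_\tau(w)\le2N_t(w)+2\rho$, so the right side of (1) is at most $2\delta N_t(w)+0.05a$. Together these bounds give
$$X(w,x)-\frac a8\le G(w,x)\le X(w,x)+4\delta N_t(w)+\frac a8 .\tag{13}$$

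**Step 3: the projection exists and moves little.** The point $y_t$ is $(\kappa-\theta,2a)$-accurate. Lemma 6 gives a point $z$ with $|z(u)-y_t(u)|\le2a\sigma_t(u)$ and $X(w,z)\le-\theta N_t(w)$ for all 2-sparse $w$. By (13), $z\in P_t^j$. So the projection $x=x_t^j$ exists and is unique.

Clip each coordinate of $x-z$ to $[-2a\sigma_t(u),2a\sigma_t(u)]$. Every constraint (3) can be written as $\langle p,x-z\rangle+\langle p',x-z\rangle\le b$ with $b\ge0$. Clipping two numbers to $[-2a,2a]$ leaves their sum at most the larger of zero and the original sum. So the clipped point is feasible.

Since $y_t$ lies in the clipping box, the objective does not increase. By uniqueness, $x$ is already in the box. Hence, for all $u$ and all 2-sparse $w$,
$$|x(u)-y_t(u)|\le4a\sigma_t(u),\qquad X(w,x)\le2a|w|_t-\theta N_t(w).\tag{14}$$

**Step 4: accuracy.** We must show that $X(w,x)\le a|w|_t$. Normalize so that $|w|_t=2$. If $\theta N_t(w)\ge2a$, the claim follows from (14). By (11), this case includes all $w$ supported on one coordinate.

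Otherwise write $w=\alpha p+\beta p'$ with $\alpha,\beta>0$ and $\alpha+\beta=2$. By (11) and the triangle inequality,
$$|\alpha-\beta|-4\delta\le N_t(w)<2a/\theta .$$
So $w\in W(p,p')$, and (13) gives $X(w,x)\le3a/2+a/8\le2a$.

**Step 5: no coordinate is pushed both ways.** Suppose the constraint for $(p,p')$ is tight. Then $G(w,x)=3a/2$ for some $w=\alpha p+\beta p'\in W(p,p')$, and (13) gives
$$X(w,x)+4\delta N_t(w)\ge11a/8 .$$
With (14), this implies $(\theta-4\delta)N_t(w)\le3a$. Thus $4\delta N_t(w)\le a/8$ and $X(w,x)\ge5a/4$.

Suppose a constraint for $(-p,p'')$ were also tight, with corresponding vector $w'=-\alpha'p+\beta'p''$. In $\bar w=w/\alpha+w'/\alpha'$ the vector $p$ cancels, so $\bar w$ is 2-sparse. Superadditivity and Step 4 would then give
$$\frac{5a/2}{1+\eta}\le X(\bar w,x)\le a|\bar w|_t\le2a\,\frac{1+\eta}{1-\eta},$$
which is false for $\eta\le0.003$.

For a constraint $c=(p,p')$, let $\chi_c\in\{0,\pm1\}^d$ be the sign vector of $p+p'$. The optimality conditions for the projection read
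$$y_t-x=\sum_c\phi_c\chi_c,$$
where $\phi_c\ge0$, and $\phi_c=0$ unless $c$ is tight. We have just shown that no cancellation occurs in any coordinate of this sum. Therefore
$$\sum_{c\text{ involving }u}\phi_c=|y_t(u)-x(u)|\le4a\sigma_t(u).\tag{15}$$

**Step 6: movement.** Let $x'=x_{t-1}^j$, with multipliers $\phi'_c$, and let $s$ be the sign vector of $x-x'$. Then
$$\|x-x'\|_1=\langle s,y_t-y_{t-1}\rangle-\sum_c\phi_c\langle s,\chi_c\rangle+\sum_c\phi'_c\langle s,\chi_c\rangle .$$
Let $U_t$ be the set of coordinates refreshed at this level in round $t$. A constraint that avoids $U_t$ is the same in both rounds. If it has $\phi_c>0$, then it is tight at $x$ and satisfied at $x'$, so
$$\langle p,x-x'\rangle+\langle p',x-x'\rangle\ge0 .$$
If two numbers have a nonnegative sum, so do their signs. Hence $\langle s,\chi_c\rangle\ge0$. In the same way, $\phi_c'>0$ implies $\langle s,\chi_c\rangle\le0$.

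These constraints therefore contribute at most zero. For the remaining ones, use $|\langle s,\chi_c\rangle|\le2$ and (15) to get
$$\|x-x'\|_1\le\|y_t-y_{t-1}\|_1+8a\sum_{u\in U_t}\big(\sigma_{t-1}(u)+\sigma_t(u)\big).$$

Now sum over $t$. By (12), rescalings contribute at most $24R$ to the last term. Any other refresh contributes $16a\sigma_t(u)$, which is less than $1600$ times the sum that triggered it. For each $u$, these sums cover disjoint sets of rounds. Thus
$$V_j\le(1+1600\eta_j)V_{j-1}+1624R .$$
Since $\sum_{j=1}^J\eta_j\le2\delta J+2\delta/\theta\le0.004$, we obtain $V_J=O(JR)$.

Finally, $x_t^J$ is $(\varepsilon,a_J)$-accurate, so the last step of the algorithm returns a point of $\mathcal K_t(\varepsilon)$. It changes each coordinate by at most $a_J\sigma_t(u)\le1/(dT)$, which adds at most $2$ to the total movement. ∎

## Appendix E. Proof of Theorem 8

Regard a deterministic algorithm as an assignment of a point of $[-2L,2L]^d$ to each prefix of pairwise costs. These assignments form a convex set that is compact in the product topology. For an instance $I$ with finite benchmark, let
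$$F(A,I)=\mathrm{cost}(A,I)-(1+\varepsilon)\,\mathrm{cost}(OPT(L),I).$$
This function is convex and lower semicontinuous in $A$.

Fix a finite set $\mathcal I$ of instances and a distribution on it with full support. Let $\mathcal F_t$ be generated by $f_1,\dots,f_t$, and let $Y$ be the trajectory $OPT(L)$ divided by $L$. Run Algorithm 1 and play $Lx_t$. This defines an assignment $A$ as above, because $\mathcal K_t(\varepsilon)\subseteq[-2,2]^d$. On prefixes that do not occur in $\mathcal I$, let $A$ play $0$. Lemmas 4, 5 and 7 give
$$\mathbb E\,F(A,I)\le K:=CJ^6L/\varepsilon$$
for an absolute constant $C$.

We claim that a single $A$ has $F(A,I)\le2K$ for all $I\in\mathcal I$. Consider the nonempty convex set
$$\mathcal C=\{z\in\mathbb R^{\mathcal I}:\ \text{some }A\text{ has }F(A,I)\le z_I\text{ for all }I\in\mathcal I\}.$$
If the claim fails, $\mathcal C$ is disjoint from the open convex set $\{z:\max_Iz_I<2K\}$. Separation then gives a probability vector $\pi$ with $\langle\pi,z\rangle\ge2K$ on $\mathcal C$.

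Mix $\pi$ with the uniform distribution, giving the latter weight $\gamma>0$. The mixture has full support, so some $z\in\mathcal C$ has mean at most $K$ under it. All entries of all points of $\mathcal C$ are at least $-B$, where $B=2\max_{I\in\mathcal I}\mathrm{cost}(OPT(L),I)$. Hence $\langle\pi,z\rangle\le(K+\gamma B)/(1-\gamma)$, which is less than $2K$ for small $\gamma$. This contradiction proves the claim.

The closed sets $\{A:F(A,I)\le2K\}$ thus have the finite intersection property. By compactness, one algorithm belongs to all of them. ∎

## Appendix F. Proof of Theorem 9

Rescale the coordinates so that the norm is $\ell_1$. Let $O_t$ be the optimal cost of the first $t$ rounds, which is nondecreasing in $t$. While $O_t=0$, remain at the origin. This costs nothing, because the optimum is attained.

Afterwards, let $L_t$ be the least number of the form $2^k$, $k\in\mathbb Z$, with $L_t\ge O_t$. Let $T_t$ be the least number of the form $(2d)^{2^i}$, for an integer $i\ge0$, with $T_t\ge t$. In round $t$, simulate the algorithm of Theorem 8 with parameters $L_t$, $T_t$ and $\varepsilon=1$ on $f_1,\dots,f_t$, and play its current action.

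A *phase* is a maximal run of rounds with the same parameters. Consider a phase that ends in round $t$, and pad $f_1,\dots,f_t$ with zero costs to length $T_t$. The padded instance has $\mathrm{cost}(OPT(L_t))=O_t\le L_t$. So the simulated algorithm pays at most
$$K=C'L_t\log^6T_t$$
in total, for an absolute constant $C'$.

Bound each move between phases by a trip through the origin. The phase then costs at most $2K$, including the trips from and back to the origin.

From one phase to the next, either $L_t$ or $\log T_t$ at least doubles, and so does $K$. The total cost is therefore at most four times the last value of $K$. In the last phase, $L_T\le2O_T$ and $\log T_T\le\max\{\log2d,\,2\log T\}$. Hence
$$\mathrm{cost}(ALG)\le O\big(\log^6(2dT)\big)\cdot\mathrm{cost}(OPT).\qquad∎$$
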